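# On the Chvátal rank of Steiner 2-edge connected subgraph relaxations on Halin graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every node of a Halin graph is a terminal, one round of Chvátal–Gomory cuts turns the cut relaxation into the Steiner 2-edge connected subgraph polytope. Mahjoub and Pesneau described this polytope under the weaker assumption that the 3-edge cutsets decomposing the graph have no Steiner endnode. We show how far results of this kind can go. There are cubic Halin graphs on $n$ nodes, with at most two Steiner endnodes per cutset, on which every relaxation with integer coefficients of size $2^{o(n)}$ needs $\Omega(n^2)$ rounds. This is the largest possible order. On cubic Halin graphs with at most one Steiner endnode per cutset, the cut relaxation has bounded rank. On cubic Halin graphs with at most $k$ Steiner nodes, its worst-case rank is $\Theta(k^2)$. We also obtain exponential lower bounds for branch-and-cut algorithms that branch on variables and apply boundedly many rounds to inequalities with bounded coefficients.

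**Keywords.** Polytope, Steiner 2-edge connected subgraph, Halin graph, Chvátal rank.

**Mathematics Subject Classification.** 90C10, 90C27, 90C57.

## 1. Introduction

Cutting plane algorithms for survivable network design start from cut constraints and add inequalities obtained by summing and rounding. Complete descriptions on simple graph classes indicate which inequalities are worth adding. We study the limits of this approach when some nodes of the network are optional.

Let $G=(V,E)$ be a graph and $S\subseteq V$ a set of at least two *terminals*. The other nodes are *Steiner nodes*. A *solution* is an edge set containing two edge-disjoint paths between any two terminals. We identify edge sets with their incidence vectors. The convex hull $\mathrm{STECSP}(G,S)$ of the solutions is the integer hull of the *cut relaxation*
$$
\mathrm{LP}(G,S)=\{x\in[0,1]^E:\ x(\delta(W))\ge2\ \text{ whenever }\ \emptyset\ne W\cap S\ne S\}.
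$$

A *Halin graph* is obtained from a plane tree with at least three leaves and no node of degree two by joining its leaves in cyclic order. Each tree edge between two non-leaves determines a cut, formed by that edge and two edges of the cycle. We call it an *inner cutset*. It has three distinct endnodes on each side. Let $\tau(G,S)$ be the largest number of Steiner nodes among the six endnodes of an inner cutset, with $\tau=0$ for wheels.

Winter [11] gave a linear time algorithm for finding a minimum weight solution in a Halin graph. Baïou and Mahjoub [1] proved that $\mathrm{LP}(G,S)$ is integral on series-parallel graphs. For Halin graphs with $S=V$, Barahona and Mahjoub [2] showed that only the $F$-partition inequalities have to be added, so the Chvátal rank is at most one.

Mahjoub and Pesneau [9] introduced the generalized Steiner $F$-partition inequalities, whose coefficients are 0, 1 and 2. With them they described $\mathrm{STECSP}(G,S)$ on a class that includes all Halin graphs with $\tau=0$. They also gave a small example in which these inequalities fail to suffice once the cutsets have Steiner endnodes. This leaves open whether a few more families, or a few more rounds of rounding, would cover all terminal sets.

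Polytopes in $[0,1]^d$ have Chvátal rank $O(d^2\log d)$ by a theorem of Eisenbrand and Schulz [8], recently improved to $O(d^2)$ by Del Pia [7]. Chvátal, Cook and Hartmann [5] proved lower bounds for standard relaxations of several NP-hard problems, none larger than $d$. Rothvoß and Sanità [10] reached $\Omega(d^2)$ with a polytope built for the purpose, the convex hull of a knapsack polytope and one fractional point.

We prove that the quadratic order is attained by $\mathrm{LP}(G,S)$ on cubic Halin graphs with $\tau\le2$. The bound survives the addition of all valid inequalities with subexponential coefficients, and in particular of all those in [9]. On cubic Halin graphs, the value $\tau=2$ is the exact threshold, since the rank is bounded when $\tau\le1$. On these graphs the worst-case rank is also quadratic in the number of Steiner nodes, however many terminals there are.

The strategy for the lower bound is due to Rothvoß and Sanità. One follows a segment that leaves the integer hull, and shows that each round shortens it only slightly because a certain normal vector is hard to approximate by integer vectors. Their normal vector uses $\Theta(d^2)$ random bits, whereas a Halin graph with its terminals is specified by $O(d)$ bits. Our main task is to obtain the same hardness from the graph alone. The graphs are found by counting, so they are not explicit.

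Section 2 introduces the valid inequalities that we use, and Section 3 proves the lower bound. Section 4 derives the upper bounds from a decomposition along 3-edge cutsets. Section 5 treats branch-and-cut, and Section 6 contains some final remarks.

We end this section with some definitions. The *Chvátal closure* of a rational polytope $K$ is
$$
K'=\{x:\ cx\ge\lceil\min\nolimits_{y\in K}cy\rceil\ \text{ for all integer vectors }c\}.
$$
Put $K^{(0)}=K$ and $K^{(r+1)}=(K^{(r)})'$. The *rank* of $K$ is the least $r$ for which $K^{(r)}$ is the integer hull of $K$. We call $K$ *$C$-bounded* if it lies in the unit cube and is defined by inequalities whose left-hand sides have integer coefficients of absolute value at most $C$. Two facts follow from the definition of the closure by induction on $r$.

* **(F1)** If $K_0$ arises from $K$ by fixing some variables at 0 or 1, then every point of $K_0^{(r)}$, completed by these values, lies in $K^{(r)}$.
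* **(F2)** If $\pi$ is a coordinate projection, then $\pi(K^{(r)})\subseteq\pi(K)^{(r)}$.

Both $\mathrm{LP}(G,S)$ and $\mathrm{STECSP}(G,S)$ are *monotone*: they are closed under increasing coordinates within $[0,1]$.

## 2. Balanced triangle inequalities

### 2.1. Halin graphs from marked polygons

Let $D$ be a triangulated polygon with vertex set $U$. Its edges are *sides* and *diagonals*. We associate with $D$ a cubic Halin graph $H$. The tree of $H$ has a node for each triangle and a leaf for each side. Two triangles are joined if they share a diagonal, and each side is joined to its triangle. For $u\in U$, a cycle edge $r_u$ joins the two sides containing $u$. Thus each edge $uv$ of $D$ corresponds to a tree edge, which forms a cut of $H$ together with $r_u$ and $r_v$.

Let $M$ be a set of pairwise disjoint sides. These sides and their ends are called *marked*. For each $uv\in M$, with corresponding leaf $t$, we modify $H$ as follows.

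* Subdivide $r_u$ and $r_v$ by new nodes $p_u$ and $p_v$.
* Write $g_u=tp_u$ and $g_v=tp_v$, and call the other two halves $f_u$ and $f_v$.
* Add the edge $h_{uv}=p_up_v$.

For unmarked $u$, put $f_u=g_u=r_u$. The resulting graph $G=G(D,M)$ is a cubic Halin graph, in which $p_u$ and $p_v$ are leaves attached to $t$. Its terminal set is $S=V(H)$.

We have $\tau(G,S)\le2$. Indeed, all Steiner nodes are leaves, no $h_{uv}$ lies in an inner cutset, and every other cycle edge has at most one Steiner endnode.

### 2.2. The inequalities

Let $\mu$ assign a real multiplier to each triangle $\Delta$ of $D$. Define the *load* of a vertex and the *defect* of $\mu$ by
$$
w(u)=\sum_{\Delta\ni u}\mu_\Delta,\qquad \mathrm{def}(\mu)=\sum_{uv\in M}|w(u)-w(v)|.
$$
We call $\mu$ *balanced* if $\mu\ge0$ and $\mathrm{def}(\mu)=0$.

**Theorem 2.1.** *If $\mu$ is balanced, then*
$$
\sum_{u\in U}w(u)\,x(g_u)+\sum_{uv\in M}w(u)\,x(h_{uv})\ \ge\ 2\sum_\Delta\mu_\Delta \tag{2.1}
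$$
*is valid for $\mathrm{STECSP}(G,S)$.*

*Proof.* Let $x$ be a solution. Put $y_u=x(g_u)$ if $u$ is unmarked, and $y_u=\max\{x(g_u),x(h_{uv})\}$ if $uv\in M$. If $y_u=0$, then no path of the solution between terminals uses $f_u$.

For any edge $uv$ of $D$, the corresponding tree edge of $H$ joins two terminals and forms a cut of $G$ with $f_u$ and $f_v$. Hence $y_u+y_v\ge1$. Since $y$ is a 0–1 vector, $y(\Delta)\ge2$ for every triangle, and therefore $\sum_uw(u)y_u\ge2\sum_\Delta\mu_\Delta$.

It remains to check that $x(g_u)+x(g_v)+x(h_{uv})\ge y_u+y_v$ for $uv\in M$. If $x(h_{uv})=0$, this is an equality. Otherwise it follows from $x(g_u)+x(g_v)\ge1$, which holds because $g_u$ and $g_v$ meet at a terminal of degree three. □

When $D$ is a triangle and $M=\emptyset$, (2.1) is a multiple of an $F$-partition inequality of $K_4$.

### 2.3. Standard solutions

Take a stable set $I$ of $D$. Delete from $E$ all edges $h_{uv}$, and the edges $g_u$ with $u\in I$. Then, for any number of sides $uv\in M$ with $u,v\notin I$, exchange one of $g_u,g_v$ for $h_{uv}$. We call the resulting edge sets *standard*.

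**Lemma 2.1.** *Every standard set is a solution.*

*Proof.* The graph $H_I=H-\{r_u:u\in I\}$ contains the tree of $H$. As $I$ is stable, no tree edge is a bridge, so $H_I$ is 2-edge connected. Before the exchanges, our set is a subdivision of $H_I$ together with some pendant edges at Steiner nodes. Exchanging $g_u$ for $h_{uv}$ gives another subdivision of $H_I$, in which $p_v$ takes the place of $t$ and $t$ has degree two. All terminals remain on the subdivision. □

Let $J$ be the set of all edges $g_u$ and $h_{uv}$. Standard sets contain every edge outside $J$. Let $\Pi\subseteq\mathbb R^J$ be the convex hull of their restrictions to $J$. For $z,\theta\in\mathbb R^U$, with $\theta$ zero on unmarked vertices, define $x=x(z,\theta)\in\mathbb R^J$ by
$$
x(g_u)=1-z_u-\theta_u,\qquad x(h_{uv})=\theta_u+\theta_v .
$$

**Lemma 2.2.** *Suppose that $z,\theta\ge0$, that $z(\Delta)\le1$ for every triangle, and that $z_u+z_v+\theta_u+\theta_v\le1$ for every $uv\in M$. Then $x(z,\theta)\in\Pi$.*

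*Proof.* The graph $D$ is chordal, hence perfect, and its maximal cliques are its triangles. The stable set polytope of a perfect graph is given by the nonnegativity and clique inequalities [4]. So there is a random stable set $I$ containing each $u$ with probability $z_u$.

A side $uv\in M$ misses $I$ with probability $\kappa=1-z_u-z_v\ge\theta_u+\theta_v$. When it does, exchange $g_u$ with probability $\theta_u/\kappa$, exchange $g_v$ with probability $\theta_v/\kappa$, and otherwise do nothing. The mean of the resulting standard set on $J$ is $x(z,\theta)$. □

For balanced $\mu$, the left-hand side of (2.1) at $x(z,\theta)$ equals
$$
\sum_uw(u)(1-z_u)=\sum_\Delta\mu_\Delta\,(3-z(\Delta)). \tag{2.2}
$$

## 3. Halin graphs with quadratic rank

The following is our main result.

**Theorem 3.1.** *For every integer $N\ge7200$ there are a cubic Halin graph $G$ on $462N+36$ nodes and a terminal set $S$, with $132N+8$ Steiner nodes and $\tau(G,S)\le2$, such that*
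$$
K^{(r)}\ne\mathrm{STECSP}(G,S)
$$
*for every $2^{4N}$-bounded polytope $K\supseteq\mathrm{STECSP}(G,S)$ and every $r\le N^2/7200$.*

We prove it in Section 3.3, after constructing the graphs and establishing two of their properties.

### 3.1. The construction

We build a marked polygon in which some triangles are declared *active*. From now on, multipliers are zero on all other triangles.

A *link* from $u$ to $v$ is a path $u,s_1,s_2,s_3,v$ of four sides with three new inner vertices, together with the diagonal $s_1s_3$. The triangle $s_1s_2s_3$ is active, and the sides $us_1$ and $s_3v$ are marked. We call $s_1,s_3$ *low* and $s_2$ *high*. Vertices that are neither low nor high are *ordinary*.

The *arm* of a word over $\{L,R\}$ is a marked polygon with a distinguished ordered side, its *base*. Start with an active triangle $oab$ with base $(a,b)$, and read the word from left to right. For a letter $L$, with current base $(a,b)$, do the following.

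1. Outside the base, draw a link from $a$ to a new vertex $a^\circ$, followed by a path $a^\circ,a^+,b$ with $a^+$ new.
2. Add the diagonal $a^\circ b$ and declare the triangle $a^\circ a^+b$ active.
3. Triangulate the pentagon $a\,s_1s_3\,a^\circ b$ by diagonals from $s_1$.
4. Take $(a^+,b)$ as the new base.

For a letter $R$, exchange the roles of $a$ and $b$. The new base is then $(a,b^+)$.

Given $\omega\in\{L,R\}^N$, take the arm of $\omega$, with final base $(a,b)$. Take also two copies of the arm of $(LR)^{8N}$, with final bases $(a',b')$ and $(a'',b'')$. Form a cycle consisting, in order, of the base $ab$, a link from $b$ to $a''$, the base $a''b''$, a new side $b''b'$, the base $b'a'$, and a link from $a'$ to $a$. The three arms lie outside this cycle. Inside it, the two link triangles leave a 10-gon, which we triangulate by diagonals from a low vertex.

Call the resulting polygon $D_\omega$. Every vertex is an end of at most one link, so the marked sides are pairwise disjoint. There are $165N+15$ vertices and $33N+2$ links. The associated Halin graph therefore has $330N+28$ terminals and $132N+8$ Steiner nodes. The construction has three properties.

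* **(P1)** Every active triangle has a *private* vertex, lying in no other active triangle. We choose $o$, $s_2$, $a^\circ$ or $b^\circ$, as appropriate.
* **(P2)** Every inactive triangle contains a low vertex and no high vertex.
* **(P3)** Every marked side joins a low vertex to an ordinary one.

Let $z^*$ be $1/6$ on low vertices, $1/3$ on ordinary vertices and $2/3$ on high vertices. Let $\theta^*$ be $1/6$ on marked vertices. Then $z^*(\Delta)=1$ on active triangles and $z^*(\Delta)\le5/6$ on inactive ones. On marked sides, $z^*_u+z^*_v+\theta^*_u+\theta^*_v=5/6$. By Lemma 2.2,
$$
x^*=x(z^*,\theta^*)\in\Pi .
$$
All coordinates of $x^*$ lie in $[1/3,2/3]$.

Let $h^*$ be the edge $h_{uv}$ of the marked side containing the final base vertex $a$. Let $x_\varepsilon$ be obtained from $x^*$ by decreasing the coordinate $h^*$ by $\varepsilon$.

### 3.2. Structural properties

Let $\mu$ be an integer vector of multipliers, of arbitrary signs. The two low vertices of a link have equal loads. Hence
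$$
\sum_{\text{links from }u\text{ to }v}|w(v)-w(u)|\le\mathrm{def}(\mu). \tag{3.1}
$$

Consider an arm with $\ell$ letters. Let $\eta_0$ be the multiplier of its first triangle. For $j\ge1$, let $\eta_j=w(v)-w(u)$, where the $j$th link goes from $u$ to $v$. Let $(X_j,Y_j)$ be the loads of the base vertices after $j$ letters, counting only the triangles created so far.

A vertex that leaves the base joins no further active triangle. Writing $L(X,Y)=(X,X+Y)$ and $R(X,Y)=(X+Y,Y)$, we thus have $(X_0,Y_0)=(\eta_0,\eta_0)$ and
$$
(X_j,Y_j)=L(X_{j-1}+\eta_j,\,Y_{j-1})\quad\text{or}\quad R(X_{j-1},\,Y_{j-1}+\eta_j),
$$
according to the $j$th letter. By linearity, the loads of the final base are
$$
(X_\ell,Y_\ell)=\sum_{j=0}^{\ell}\eta_j\,(\alpha_j,\beta_j),\qquad 0\le\alpha_j\le\alpha_0,\quad 0\le\beta_j\le\beta_0, \tag{3.2}
$$
where the integers $\alpha_j,\beta_j$ depend only on the word. To see the bounds, note that $(\alpha_0,\beta_0)$ is the image of $(1,1)$ under the whole word, while $(\alpha_j,\beta_j)$ is the image of a unit vector under letters $j,\dots,\ell$. Both maps are monotone, and the image of $(1,1)$ under any prefix is at least $(1,1)$.

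As in the Stern–Brocot tree, $\alpha_0$ and $\beta_0$ are coprime and lie between 1 and $2^\ell$. They determine the word, which is recovered by the subtractive Euclidean algorithm.

We keep the notation $\alpha_j,\beta_j$ for the word $\omega$. We write $\varphi_0,\dots,\varphi_{16N}$ for the numbers $\alpha_j$ of the word $(LR)^{8N}$. Each block $LR$ at least doubles the first coordinate, so $2^{8N}\le\varphi_0\le2^{16N}$.

Give the first triangles of the three arms the multipliers $\varphi_0$, $\alpha_0$ and $\beta_0$, respectively. Choose the other multipliers in each arm successively so that its marked sides have equal loads at both ends. Then
$$
w(a)=w(a')=\varphi_0\alpha_0,\qquad w(b)=w(a'')=\varphi_0\beta_0 .
$$
Giving these two values to the triangles of the two remaining links yields a balanced integer vector $\mu^*$, positive on all active triangles and with loads at most $2^{17N}$.

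Denote its inequality (2.1) by $c^*x\ge\gamma^*$. By (2.2), and since $c^*(h^*)>0$,
$$
c^*x^*=\gamma^*,\qquad c^*x_\varepsilon<\gamma^*\quad\text{for all }\varepsilon>0. \tag{3.3}
$$

The next lemma shows that, over an exponentially wide range of scales, no integer multipliers come close to having defect zero. Its proof is a counting argument of Gilbert–Varshamov type.

**Lemma 3.1.** *For all but at most $2^{N/2}$ words $\omega\in\{L,R\}^N$, every integer vector $\mu$ with $2^{4N}\le w(a)\le2^{6N}$ has $\mathrm{def}(\mu)>N/200$.*

*Proof.* Put $d=N/200$, and let $\Lambda$ be the set of numbers
$$
\lambda_{-1}+\sum_{j=0}^{16N}\lambda_j\varphi_j,\qquad\lambda\in\mathbb Z^{16N+2},\quad\|\lambda\|_1\le2d+1 .
$$
This set does not depend on $\omega$. For $0<t<1$, the sum of $t^{\|\lambda\|_1}$ over all $\lambda\in\mathbb Z^{16N+2}$ is $((1+t)/(1-t))^{16N+2}$. Taking $t=1/512$ and using $(513/511)^{16}<2^{0.1}$, we get
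$$
|\Lambda|\le2^{9(2d+1)}(513/511)^{16N+2}\le2^{0.19N+10}\le2^{N/4}.
$$

Suppose that $\omega$ admits an integer $\mu$ with $2^{4N}\le w(a)\le2^{6N}$ and $\mathrm{def}(\mu)\le d$. Put $X=w(a)$ and $Y=w(b)$. By (3.1) and (3.2),
$$
|\beta_0X-\alpha_0Y|\le\sum_{j=1}^N|\eta_j|\,|\beta_0\alpha_j-\alpha_0\beta_j|\le d\,\alpha_0\beta_0 .
$$
It follows that $|Y|\le2^{7N}+d\,2^N\le2^{8N}$, and that
$$
\Bigl|\frac{\beta_0}{\alpha_0}-\frac YX\Bigr|\le d\,2^{-3N}<\tfrac12\,4^{-N}. \tag{3.4}
$$

Now apply (3.2) to the second arm, and put $\lambda_{-1}=w(a)-w(a')$. This gives
$$
X=\lambda_{-1}+\sum_{j=0}^{16N}\lambda_j\varphi_j,\qquad\sum_{j\ne0}|\lambda_j|\le d .
$$
Since $|X|\le\varphi_0$ and $0\le\varphi_j\le\varphi_0$, we have $|\lambda_0|\le d+1$. Hence $X\in\Lambda$. The third arm shows in the same way that $Y\in\Lambda$.

Distinct words give distinct fractions $\beta_0/\alpha_0$ with denominators at most $2^N$, and such fractions differ by at least $4^{-N}$. So each pair $(X,Y)\in\Lambda^2$ satisfies (3.4) for at most one word. At most $|\Lambda|^2\le2^{N/2}$ words are therefore exceptional. □

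From now on, fix a word $\omega$ with the property in Lemma 3.1. For $c\in\mathbb Z^J$, define
$$
\sigma(c)=cx^*-\min_{x\in\Pi}cx\ \ge0 .
$$

**Lemma 3.2.** *For every $c\in\mathbb Z^J$ there is an integer vector $\mu$ with*
$$
\mathrm{def}(\mu)\le36\,\sigma(c)\qquad\text{and}\qquad|w(a)-c(h^*)|\le36\,\sigma(c).
$$

*Proof.* For an active triangle $\Delta$ with private vertex $u$, put $\mu_\Delta=c(g_u)$. Define
$$
\rho_u=c(g_u)-w(u)\quad(u\in U),\qquad\rho'_u=c(g_u)-c(h_{uv})\quad(uv\in M),
$$
with $\rho'_u=0$ for unmarked $u$. By (P1), $\rho$ vanishes on private vertices.

Let $\zeta_u=\operatorname{sign}\rho_u$ on non-private vertices. Choose $\zeta$ on private vertices so that $\zeta(\Delta)=0$ for every active triangle. Then $|\zeta_u|\le2$ for all $u$. Put
$$
z=z^*+\zeta/36,\qquad\theta_u=\theta_u^*+(\operatorname{sign}\rho'_u)/36 .
$$
These vectors are nonnegative, and $z(\Delta)=1$ on active triangles. The left-hand sides of the other constraints in Lemma 2.2 were at most $5/6$ and have grown by at most $6/36$. Hence $x(z,\theta)\in\Pi$.

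Since $\sum_uw(u)\zeta_u=\sum_\Delta\mu_\Delta\zeta(\Delta)=0$, we obtain
$$
36\,\sigma(c)\ge36\,\bigl(cx^*-cx(z,\theta)\bigr)=\sum_uc(g_u)\zeta_u+\|\rho'\|_1=\|\rho\|_1+\|\rho'\|_1 .
$$
Finally, $w(u)-c(h_{uv})=\rho'_u-\rho_u$ for each end $u$ of a marked side $uv$. As the marked sides are disjoint, both bounds follow. □

### 3.3. Proof of Theorem 3.1

We first work in $\mathbb R^J$. The induction in the next proof adapts [10, Lemma 3].

**Proposition 3.1.** *Let $K\subseteq\mathbb R^J$ be a $2^{4N}$-bounded polytope containing $\Pi$. For every $r\le N^2/7200$ there is an $\varepsilon>0$ with $x_\varepsilon\in K^{(r)}$.*

*Proof.* Put
$$
\sigma_0=N/7200\ge1,\qquad A=2^{4N+1},\qquad B=2^{6N-1},\qquad\varepsilon_j=\frac{\sigma_0}{2A}\Bigl(\frac{\sigma_0}{\sigma_0+1}\Bigr)^j .
$$

**Claim 3.1.** *If $c\in\mathbb Z^J$ and $A\le c(h^*)\le B$, then $\sigma(c)>\sigma_0$.*

Otherwise Lemma 3.2 gives an integer $\mu$ with $\mathrm{def}(\mu)\le N/200$ and $|w(a)-c(h^*)|\le N/200$. Then $2^{4N}\le w(a)\le2^{6N}$, contrary to the choice of $\omega$.

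**Claim 3.2.** *If $c\in\mathbb Z^J$, $c(h^*)<A$ and $0\le\varepsilon\le\varepsilon_0$, then $cx_\varepsilon\ge\min_{x\in\Pi}cx$.*

We must show that $\varepsilon\,c(h^*)\le\sigma(c)$. This is clear if $c(h^*)\le0$. Otherwise choose a positive integer $i$ with $A\le i\,c(h^*)\le2A$. Claim 3.1, applied to $ic$, gives $\sigma(c)>\sigma_0/i\ge\varepsilon_0\,c(h^*)$, as required.

We now prove by induction that $x_{\varepsilon_j}\in K^{(j)}$ for all $j\le\sigma_0N$. By Claim 3.2, $x_{\varepsilon_0}$ satisfies all the inequalities defining $K$. Suppose that $x_{\varepsilon_j}\in K^{(j)}$ with $j\le\sigma_0N$. Since $(1+1/\sigma_0)^j\le\exp(N)\le2^{2N-4}=B/(4A)$, we have
$$
\varepsilon_j-\varepsilon_{j+1}=\frac{\varepsilon_j}{\sigma_0+1}\ge\frac{\exp(-N)}{4A}\ge\frac1B . \tag{3.5}
$$

Assume that $x_{\varepsilon_{j+1}}\notin K^{(j+1)}$. Then there is an integer vector $c$ with $cx_{\varepsilon_{j+1}}<\gamma$, where $\gamma=\lceil\min_{x\in K^{(j)}}cx\rceil$. The vertices of $\Pi$ are integer points of $K$, so $\gamma\le\min_{x\in\Pi}cx$. Claim 3.2 therefore gives $c(h^*)\ge A$.

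Also $cx_{\varepsilon_j}>\gamma-1$, and hence
$$
(\varepsilon_j-\varepsilon_{j+1})\,c(h^*)=cx_{\varepsilon_{j+1}}-cx_{\varepsilon_j}<1 .
$$
By (3.5), $c(h^*)<B$. But
$$
\sigma(c)\le cx^*-\gamma<\varepsilon_{j+1}\,c(h^*)=\sigma_0\,(\varepsilon_j-\varepsilon_{j+1})\,c(h^*)<\sigma_0 ,
$$
which contradicts Claim 3.1. □

To prove Theorem 3.1, let $(G,S)$ be the instance associated with $D_\omega$, and let $K$ and $r$ be as in the theorem. Fixing all variables outside $J$ at 1 gives a $2^{4N}$-bounded polytope, which contains $\Pi$ by Lemma 2.1. By Proposition 3.1 and (F1), $K^{(r)}$ contains a point equal to $x_\varepsilon$ on $J$, for some $\varepsilon>0$. By (3.3) and Theorem 2.1, this point is not in $\mathrm{STECSP}(G,S)$. □

## 4. Composition of graphs

We now show that, on cubic Halin graphs, neither the value of $\tau$ nor the order of the number of Steiner nodes in Theorem 3.1 can be lowered.

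Call $\mathrm{STECSP}(G,S)$ *$d$-local* if there is a family $\mathcal F$ of sets of at most $d$ edges with the following property: a vector $x\in[0,1]^E$ lies in the polytope whenever, for each $F\in\mathcal F$, it agrees on $F$ with some point of the polytope. In that case, inequalities with at most $d$ nonzero coefficients describe the polytope.

**Theorem 4.1.** *Let $G$ be a cubic Halin graph with $k$ Steiner nodes.*

1. *$\mathrm{STECSP}(G,S)$ is $(27k+6)$-local.*
2. *If $\tau(G,S)\le1$, then $\mathrm{STECSP}(G,S)$ is $21$-local.*

The proof uses the gluing argument for 3-edge cutsets from [6], [2] and [9]. We apply it to an auxiliary polytope, for which it needs no assumption on endnodes.

A *core* is the edge set of a 2-edge connected subgraph containing all terminals. Let $Q(G)$ be the convex hull of the cores, and let $Z$ be the set of edges having a Steiner endnode.

**Lemma 4.1.** *A vector $x\in[0,1]^E$ lies in $\mathrm{STECSP}(G,S)$ if and only if there is a $y\in Q(G)$ with $y\le x$ and $y=x$ outside $Z$.*

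*Proof.* Sufficiency follows from monotonicity. In a solution, all terminals lie in one 2-edge connected component. Its edge set is a core containing every edge of the solution that joins two terminals. Necessity follows by taking convex combinations. □

**Lemma 4.2.** *Let $\delta(W)$ be a 3-edge cutset with terminals on both sides. Let $G_1$ and $G_2$ be obtained by shrinking one side or the other to a terminal. Then $y\in Q(G)$ if and only if its restrictions lie in $Q(G_1)$ and $Q(G_2)$.*

*Proof.* Shrinking preserves 2-edge connectivity, which gives necessity.

Conversely, let $F_1,F_2$ be cores of $G_1,G_2$ that agree on $\delta(W)$, and put $F=F_1\cup F_2$. Consider a cut of the graph $(V(F),F)$. If it leaves $V(F)\cap W$ or $V(F)\setminus W$ undivided, it is a cut of $F_1$ or $F_2$ and has at least two edges. Otherwise, each of the two parts of $V(F)\cap W$ is left by at least two edges of $F$. As $|\delta(W)|=3$, some edge of $F$ joins these two parts. The same holds for $V(F)\setminus W$, so again the cut has at least two edges. Hence $F$ is a core.

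A core of $G_1$ or $G_2$ meets $\delta(W)$ in one of the four subsets of size at least two. These four vectors are affinely independent. So convex combinations representing the two restrictions of $y$ give the same total weight to each subset. They can therefore be paired into a convex combination of cores of $G$. □

*Proof of Theorem 4.1.* Split $G$ along all inner cutsets with terminals on both sides. The resulting *pieces* are cubic Halin graphs whose shrunk nodes are leaves. Each node of $G$ appears unshrunk in exactly one piece. By Lemma 4.2,
$$
y\in Q(G)\iff y|_{E(G')}\in Q(G')\ \text{ for every piece }G'. \tag{4.1}
$$

(1) Let $\mathcal F$ consist of the unions of the edge sets of at most $3k+1$ pieces. A piece with $j$ non-leaves has $6+3(j-1)$ edges, and it has $j-1$ tree edges between non-leaves. We did not split along these $j-1$ edges, so they belong to $Z$. Since $|Z|\le3k$, each member of $\mathcal F$ has at most $6(3k+1)+9k=27k+6$ edges.

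Suppose that $x$ agrees on each member of $\mathcal F$ with a point of $\mathrm{STECSP}(G,S)$. For each piece $G'$, consider the convex set
$$
\{y\in\mathbb R^E:\ y\le x,\ \ y=x\text{ outside }Z,\ \ y|_{E(G')}\in Q(G')\}.
$$
These sets lie in an affine space of dimension at most $3k$. Any $3k+1$ or fewer of them have a common point. To find one, take a point of the polytope agreeing with $x$ on the union $F$ of the pieces. Use the vector given by Lemma 4.1 on $F$, and $x$ elsewhere. By Helly's theorem, all the sets have a common point. Now (4.1) and Lemma 4.1 give $x\in\mathrm{STECSP}(G,S)$.

(2) We may assume $G\ne K_4$. Every inner cutset has terminals on both sides, so every piece is a $K_4$ with one, two or three shrunk nodes. For a Steiner node $p$, let $G_p$ be the piece in which $p$ is unshrunk.

Every other endnode in $G$ of an edge of $G_p$ is, together with $p$, an endnode of the cutset of some shrunk node of $G_p$. It is therefore a terminal. Thus the sets $\delta(p)$ partition $Z$, and $E(G_p)\cap Z=\delta(p)$.

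For a piece $G'$, let $F(G')$ be the union of $E(G')$ and of the sets $E(G_p)$ over all Steiner endnodes $p$ of edges of $G'$. We have $F(G_p)=E(G_p)$. For any other piece there are at most three such nodes $p$, at most one for each shrunk node, and each $G_p$ shares an edge with $G'$. Hence $|F(G')|\le6+3\cdot5=21$.

Suppose that $x$ agrees on each $F(G')$ with a point of $\mathrm{STECSP}(G,S)$. By Lemma 4.1 and (4.1), each set
$$
\mathcal Y_p=\{y\in Q(G_p):\ y\le x\text{ on }\delta(p),\ \ y=x\text{ on }E(G_p)\setminus\delta(p)\}
$$
is nonempty.

We claim that $\mathcal Y_p$ has a greatest element. Among the random cores of $G_p$ with mean in $\mathcal Y_p$, choose one that maximizes the probability $\lambda$ of covering $p$. Every $y\in\mathcal Y_p$ satisfies $y(e)\le\min\{x(e),\lambda\}$ on $\delta(p)$. Adding an edge of $\delta(p)$ to a core that covers $p$ gives another core. So the three bounds can be attained simultaneously, which proves the claim.

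Let $\hat y$ agree with these greatest elements on $Z$, and with $x$ elsewhere. Its restriction to each $G_p$ lies in $Q(G_p)$. Let $G'$ be any other piece. Apply Lemma 4.1 to a point of the polytope agreeing with $x$ on $F(G')$, and let $y$ be the vector obtained. For each Steiner endnode $p$ of an edge of $G'$, the restriction of $y$ to $G_p$ lies in $\mathcal Y_p$. Hence $y\le\hat y$ on $E(G')$.

All nodes of $G'$ are terminals, so $Q(G')$ is monotone and contains the restriction of $\hat y$. By (4.1) and Lemma 4.1, $x\in\mathrm{STECSP}(G,S)$. □

We combine this with Del Pia's theorem [7] that every polytope in $[0,1]^d$ has rank $O(d^2)$.

**Corollary 4.1.** *The largest rank of $\mathrm{LP}(G,S)$ is*

1. *bounded by an absolute constant, over cubic Halin graphs with $\tau\le1$;*
2. *$\Theta(k^2)$, over cubic Halin graphs with at most $k$ Steiner nodes;*
3. *$\Theta(n^2)$, over all Halin graphs with at most $n$ nodes.*

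*The lower bounds in (2) and (3) are attained by cubic graphs with $\tau\le2$.*

*Proof.* The lower bounds follow from Theorem 3.1. The upper bound in (3) follows from [7], since a Halin graph on $n$ nodes has fewer than $2n$ edges.

For the others, let $\pi$ be the projection onto a set of at most $d$ edges. By monotonicity, an integer point of $\pi(\mathrm{LP}(G,S))$ becomes a solution when completed by ones. So the integer hull of this projection is $\pi(\mathrm{STECSP}(G,S))$. By (F2) and [7], there is an $r=O(d^2)$ such that
$$
\pi\bigl(\mathrm{LP}(G,S)^{(r)}\bigr)\subseteq\pi\bigl(\mathrm{STECSP}(G,S)\bigr)
$$
for all such $\pi$. If the polytope is $d$-local, the rank is therefore at most $r$. Now apply Theorem 4.1. □

Using [8] instead of [7] gives (1) unchanged, and the upper bounds in (2) and (3) with an extra logarithmic factor.

## 5. Algorithmic aspects

In [9], the complete description leads to a polynomial time cutting plane algorithm. We show that, once two Steiner endnodes per cutset are allowed, branching cannot cheaply make up for the missing inequalities.

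Fix an instance with edge weights. A *$(C,r)$-tree* is a binary tree whose inner nodes branch on $x(e)=0$ or $x(e)=1$, subject to the following condition. For each leaf there is a $C$-bounded polytope $K$ that contains all solutions consistent with the leaf, and such that $K^{(r)}$ has no point of weight below the optimum of the instance. Such a tree certifies optimality. It may use, at no cost, all locally valid inequalities with coefficients at most $C$, followed by $r$ full rounds of cuts.

**Theorem 5.1.** *For all integers $N\ge7200$ and $m\ge1$ there is a cubic Halin graph with $O(mN)$ nodes, a terminal set with $\tau\le2$, and integer weights in $[0,2^{17N}]$, for which every $(2^{4N},r)$-tree with $r\le N^2/7200$ has at least $(3/2)^m$ leaves.*

The proof uses independent copies of one instance, a familiar device in branch-and-bound lower bounds (see, for example, [3]).

*Proof.* Take $m$ copies of $D_\omega$, and let $b_i'b_i''$ be the unmarked side $b'b''$ of the $i$th copy. With new vertices $o_1,\dots,o_m$, form the cycle
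$$
o_1,\,b_1',\,b_1'',\,o_2,\,\dots,\,o_m,\,b_m',\,b_m'' .
$$
Place the copies outside it, and triangulate its interior by diagonals from $o_1$. Let $(G,S)$ be the instance associated with this marked polygon, and let $J_i$ be the $i$th copy of $J$. Use the weights $c^*$ on each $J_i$ and zero elsewhere. By Theorem 2.1, every solution has weight at least $m\gamma^*$.

No edge of the polygon joins two copies. So any choice of standard vectors on $J_1,\dots,J_m$, completed by ones, is a solution. Write $x^*$ as the mean of a random standard vector, and sample it independently on each $J_i$. The resulting solution has mean weight $m\gamma^*$. Hence every outcome of positive probability is optimal.

Suppose that such an outcome $\bar x$ reaches a leaf at which no variable of some $J_i$ has been fixed. In the polytope $K$ of that leaf, fix all variables outside $J_i$ at their values in $\bar x$. The resulting polytope is $2^{4N}$-bounded and contains $\Pi$. By Proposition 3.1 and (F1), $K^{(r)}$ contains the point equal to $x_\varepsilon$ on $J_i$ and to $\bar x$ elsewhere, for some $\varepsilon>0$.

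With $x^*$ in place of $x_\varepsilon$, this point would be an average of optimal solutions. By (3.3), its weight is therefore below the optimum, a contradiction.

So every leaf reached with positive probability fixes a variable in each $J_i$. The coordinates of $x^*$ lie in $[1/3,2/3]$ and the copies are independent. Each leaf is thus reached with probability at most $(2/3)^m$, and there are at least $(3/2)^m$ leaves. □

For given $C\ge2$ and $r\ge0$, choose $N$ of order $\sqrt r+\log C$. We obtain arbitrarily large instances, on $n$ nodes, for which every $(C,r)$-tree has
$$
2^{\Omega\left(n/(\sqrt r+\log C)\right)}
$$
leaves. The case $C=2$, $r=0$ covers branch-and-cut with variable branching and all the inequalities of [9]. It requires exponentially many leaves, even with bounded weights.

## 6. Concluding remarks

The assumption on the endnodes of the cutsets in [9] is close to the limit for descriptions of bounded rank. On cubic Halin graphs, one Steiner endnode per cutset still gives bounded support and bounded rank. Two already give the largest order of rank that any polytope in the unit cube can have.

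The lower bound also bears on the extension to higher connectivity suggested in [9]. Fix a requirement $\kappa\ge2$, and replace each tree edge of $H$ in our instances by $\kappa-1$ parallel copies. Consider the face on which all copies equal 1. Every cut separating terminals contains a tree edge of $H$. If it contains two or more, its constraint holds automatically. If it contains exactly one, the constraint asks for one further edge, as it does for $\kappa=2$. The solutions on this face are therefore unchanged, and the rank bound of Theorem 3.1 holds for the Steiner $\kappa$-edge connected subgraph polytope of these multigraphs.

Two questions remain. Almost every word satisfies Lemma 3.1, but we know no explicit family of such words. We also do not know whether parts (1) and (2) of Corollary 4.1 hold for Halin graphs of unbounded degree.
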